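\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\title{\bf Sharp Gain and Connectivity Thresholds for\\ Network Synchronization with Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find limits to the synchronization conditions of Shi, Proutiere and Johansson. The network has $N\ge3$ nodes that follow gradient flows of convex functions with minimizers. They are coupled linearly, with gain $K$, over switching digraphs with a dwell time and weights in $[a_*,a^*]$. Suppose first that the equilibrium sets of the nodes are bounded and have no common point, and that the graph is jointly strongly connected over windows of length $T$, where the ratio of $T$ to the dwell time is fixed and larger than two. Then excessive gain destroys approximate synchronization, at a threshold that is the same for all such nodes. Put $\gamma_N=\frac12\lfloor (N-1)^2/4\rfloor$. As $T\to0$ with $a^*KT=\kappa\log(1/T)$, the worst-case error tends to zero if $\kappa\gamma_N<1$ and stays away from zero if $\kappa\gamma_N>1$. Suppose next that $K$ and the dwell time are fixed and the windows grow like $\kappa\log t$. Then exact synchronization is guaranteed for all nodes with a common equilibrium if and only if $\kappa a^*K\binom{N-1}{2}\le1$. Without self-dynamics the exact condition is the weaker $\kappa a^*K\gamma_N\le1$.
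\end{abstract}

\section{Introduction}

Two principles guide much of the work on diffusively coupled networks. The first is that nonidentical nodes can be synchronized to any accuracy by raising the coupling gain. Under suitable assumptions on the nodes, this has been proved for fixed graphs \cite{kim,mba,pl} and for switching among strongly connected graphs \cite{amp}. The second is that the graph need not be connected at any one time, as long as its union over every window of some length $T$ is connected \cite{jlm,moreau}.

Shi, Proutiere and Johansson \cite{spj} brought the two together for nodes that follow gradient flows of convex functions over jointly strongly connected digraphs. If the nodes share an equilibrium, they synchronize exactly \cite[Theorems 3 and 4]{spj}. Otherwise, under a boundedness and invariance assumption, they synchronize approximately for all small $T$ and all large gains $K$ \cite[Theorem 5]{spj}. The thresholds in the last result depend on the initial state, and its authors suggest that a global version may fail.

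The room for improvement depends on how slowly a jointly connected digraph can mix. Let $a^*$ bound the weights. The continuous-time estimate of Shi and Johansson \cite[Eq.~(24)]{sj} gives a convergence time exponential in $a^*KT$, with coefficient $N(N-1)^2$ in the exponent, and they expected sharper bounds to exist. Classical examples show that consensus can fail when the windows grow \cite{bt,moreau}. In discrete time, Lorenz \cite{lorenz} and Olshevsky, Paschalidis and Spiridonoff \cite{ops} showed that slow growth is harmless; in \cite{ops} the growth is logarithmic, with a sufficient constant. Martin and Girard \cite{mg} obtained a contraction estimate in $\lfloor N/2\rfloor$ steps, but their reciprocity assumption excludes one-way cuts. We are not aware of earlier work that identifies the exact exponent, even without self-dynamics.

In this paper we show that the limits of the results in \cite{spj} are set by the two numbers
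\begin{equation}\label{constants}
\gamma_N=\frac12\Big\lfloor\frac{(N-1)^2}{4}\Big\rfloor,\qquad \beta_N=\binom{N-1}{2},\qquad N\ge3 .
\end{equation}
For approximate synchronization, take any convex nodes whose equilibrium sets are nonempty, bounded and without a common point. Fix the ratio of $T$ to the dwell time at a value above two. For small $T$, the worst-case error over all signals and initial states is then of order $\min\{1,K^{-1}e^{\gamma_Na^*KT}\}$, up to an arbitrarily small change of $\gamma_N$. We also find the exponent for every other ratio. Thus a global result holds for a range of gains, but above that range the two principles are incompatible. Loss of synchrony at high gain is familiar when the coupling makes a transverse mode unstable \cite{pc}. The cause here is different: strong one-way coupling erases what a node has learned before the node passes it on.

For exact synchronization, fix the gain and the dwell time, and let the nodes share an equilibrium. Windows of length $\kappa\log t$ then guarantee synchronization exactly when $\kappa a^*K\beta_N\le1$. Without self-dynamics, $\gamma_N$ replaces $\beta_N$. Since $\beta_N\ge2\gamma_N$, there is a range of connectivity in which consensus is guaranteed and convex self-dynamics with a common equilibrium can still prevent it.

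Section~2 collects background, and Section~3 states the model. Section~4 treats uniform windows and Section~5 growing windows. Section~6 concludes. Proofs of the technical lemmas are in the Appendix.

\section{Preliminaries}

\subsection{Directed Graphs}
All digraphs have node set $\mathrm V=\{1,\dots,N\}$ with $N\ge3$. Node $j$ is a \emph{neighbor} of $i$ if $(j,i)$ is an arc. A nonempty proper subset $S\subset\mathrm V$ is \emph{entered} if some node of $S$ has a neighbor in $S^c$. A digraph is strongly connected exactly when every such $S$ is entered.

A switching graph $\mathrm G_{\sigma(t)}$, $t\ge0$, is right-continuous and piecewise constant. It has \emph{dwell time} $\tau>0$ if each maximal interval of constancy has length at least $\tau$. We write $\mathrm G([t_1,t_2))$ for the union of its graphs over $[t_1,t_2)$.

\subsection{Transition Matrices}
Let $r_{ij}(t)\ge0$ be bounded and measurable. The transition matrix $\Phi(t,s)$ of $\dot\xi_i=\sum_jr_{ij}(t)(\xi_j-\xi_i)$ is stochastic for $s\le t$. An \emph{adjoint solution} is a family of stochastic row vectors with $p(s)=p(t)\Phi(t,s)$ for $s\le t$. It satisfies
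\begin{equation}\label{adjoint}
-\dot p_j=\sum_i\big(p_ir_{ij}-p_jr_{ji}\big).
\end{equation}
Each row of $\Phi(t,\cdot)$ is an example. Put $p_S=\sum_{i\in S}p_i$. The \emph{overlap} of two stochastic vectors is $\omega(p,q)=\sum_i\min\{p_i,q_i\}$.

\begin{lemma}\label{lem:std}
(i) For every stochastic matrix $P$ and all $y_1,\dots,y_N\in\R^m$,
\[
\omega(pP,qP)\ge\omega(p,q),\qquad \Big|\sum_i(p_i-q_i)y_i\Big|\le\big(1-\omega(p,q)\big)\max_{i,j}|y_i-y_j|.
\]
(ii) There is an adjoint solution $\pi$ defined on all of $[0,\infty)$.
\end{lemma}
Both facts are classical \cite{seneta,kolm}. For (i), split off the common part $\min\{p_i,q_i\}$. For (ii), take a locally uniform limit of rows of $\Phi(t_k,\cdot)$ with $t_k\to\infty$.

\subsection{Convex Analysis}
A $C^1$ convex function $F:\R^m\to\R$ satisfies
\begin{equation}\label{convex}
\langle\nabla F(x),y-x\rangle\le F(y)-F(x).
\end{equation}
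If $\arg\min F$ is nonempty and bounded, then $F(x)\to\infty$ as $|x|\to\infty$ \cite[Corollary 8.7.1]{rock}.

\section{Problem Definition}

We use the model of \cite{spj}:
\begin{equation}\label{sys}
\dot x_i=f_i(x_i)+K\sum_{j\in\mathcal N_i(\sigma(t))}a_{ij}(t)(x_j-x_i),\qquad x_i\in\R^m,\quad i\in\mathrm V.
\end{equation}
Here $K>0$, $\mathcal N_i$ is the neighbor set of $i$, and the weights are measurable with $0<a_*\le a_{ij}(t)\le a^*$. A \emph{signal} is a switching graph together with its weights. Let $r_{ij}=Ka_{ij}$ if $j\in\mathcal N_i$ and $r_{ij}=0$ otherwise. Put
\[
\lambda=Ka^*,\qquad Z_i=\{z:f_i(z)=0\},\qquad \HH(t)=\max_{i,j}|x_i(t)-x_j(t)|.
\]

\noindent{\bf[A1]} $f_i=-\nabla F_i$, where $F_i$ is $C^1$ and convex and $Z_i\ne\emptyset$. We normalize $\min F_i=0$.

\smallskip
\noindent{\bf[A2$'$]} Every $Z_i$ is bounded.

\begin{remark}
Assumption A2 of \cite{spj} consists of A2$'$ and an inequality requiring each $f_i$ to point towards the convex hull of $\bigcup_jZ_j$. We never use that inequality, and we use A2$'$ only in Section~4.
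\end{remark}

The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:max}
Under A1, the Carath\'eodory solutions of (\ref{sys}) exist on $[0,\infty)$ and have the following properties.

(i) If $\phi$ is $C^1$ and convex, then for almost every $t$ and every maximizing index $i$,
$\frac{d}{dt}\max_j\phi(x_j)\le\langle\nabla\phi(x_i),f_i(x_i)\rangle$.

(ii) If $z\in\bigcap_iZ_i$, then $\max_i|x_i(t)-z|$ is nonincreasing.

(iii) Under A2$'$ there is a closed ball $\Omega$, depending only on the $F_i$, that contains all $x_i(t)$ for large $t$.
\end{lemma}

\begin{definition}
$\mathcal S(T,\tau)$ is the set of signals with dwell time $\tau$ for which $\mathrm G([t,t+T))$ is strongly connected for all $t\ge0$. The worst-case error is
\[
E(K,T,\tau)=\sup_{\mathcal S(T,\tau)}\ \sup_{x(0)\in\R^{mN}}\ \limsup_{t\to\infty}\HH(t).
\]
\end{definition}

\begin{definition}
For $\kappa>0$, $\mathcal S_{\log}(\kappa,\tau)$ is the set of signals with dwell time $\tau$ for which $\mathrm G([t,t+\kappa\log t))$ is strongly connected for all large $t$.
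\end{definition}

\section{Uniform Windows -- The Critical Gain for Approximate Synchronization}

The answer depends on the ratio $B=T/\tau$. Define
\[
\gamma(N,B)=\begin{cases}0,& B\le1,\\ \binom{\lfloor N/2\rfloor}{2},&1<B\le2,\\ \gamma_N,&B>2.\end{cases}
\]
The last two values agree for even $N$. For $N=2n+1$ we have $\gamma_N=n^2/2$.

\begin{theorem}\label{thm:gain}
Let A1 and A2$'$ hold. Fix $B>0$ and put $\gamma=\gamma(N,B)$.

(i) There is $C>0$ such that for all $K,T>0$,
\[
E(K,T,T/B)\le C\,\big(T+K^{-1}\big)\,e^{\gamma a^*KT}.
\]
If $B\le1$, then $E(K,T,T/B)\le C/K$, with $C$ independent of $B$.

(ii) Suppose also that $\bigcap_iZ_i=\emptyset$, and let $\eta>0$. There are $c,T_0>0$ with the following property. For all $K>0$ and $T\le T_0$, some periodic signal in $\mathcal S(T,T/B)$, with all weights equal to $a^*$, makes every solution satisfy
\[
\limsup_{t\to\infty}\HH(t)\ge c\,\min\big\{1,\ K^{-1}e^{(\gamma-\eta)a^*KT}\big\}.
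\]
The constants depend only on the $f_i$, $N$, $a_*$, $a^*$, $B$ and, in (ii), on $\eta$.
\end{theorem}

Substitution gives a threshold that does not depend on the self-dynamics or on $m$.

\begin{corollary}\label{cor}
Let A1 and A2$'$ hold with $\bigcap_iZ_i=\emptyset$. Fix $B,\kappa>0$, and let $T\to0$ with $a^*KT=\kappa\log(1/T)$. If $\kappa\gamma(N,B)<1$, then
\[
E(K,T,T/B)=T^{\,1-\kappa\gamma(N,B)+o(1)}.
\]
If $\kappa\gamma(N,B)>1$, then $\liminf E(K,T,T/B)>0$.
\end{corollary}

\begin{remark}
Theorem 5 of \cite{spj} gives an asymptotic error at most $\epsilon$ for all $T\le T^\dagger_\epsilon(x(0))$ and all $K\ge K^\dagger_\epsilon(x(0))$, the dwell time being a standing constant. Part (i) makes this global, with $T^\dagger_\epsilon=\tau$ and $K^\dagger_\epsilon=C/\epsilon$. However, $T\le\tau$ forces every single graph to be strongly connected. Part (ii) shows that the statement does not extend to any fixed ratio $T/\tau>1$ when $N\ge4$, or $T/\tau>2$ when $N=3$, unless the nodes share an equilibrium. In particular, $T^\dagger_\epsilon$ cannot be chosen independently of the dwell time.
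\end{remark}

\subsection{Preliminary Lemmas}

Let $W>0$ and $b\ge1$. We say that $\mathrm C(W,b)$ holds on a time interval if the following is true for every nonempty proper $S\subset\mathrm V$. Every closed subinterval of length $W$ contains a closed interval $J$, of length at most $b/\lambda$, during which $S$ is entered for a total time of at least $1/(b\lambda)$. We say that it holds \emph{simultaneously} if $J$ can be chosen independently of $S$.

\begin{lemma}\label{lem:cross}
Every signal in $\mathcal S(T,T/B)$ satisfies $\mathrm C(T+b/\lambda,b)$ on $[0,\infty)$ with $b=2B+4$. If $1<B\le2$, it does so simultaneously. If $B\le1$, it satisfies $\mathrm C(1/\lambda,1)$.
\end{lemma}

The proof is in Appendix B. Now let $p$ be an adjoint solution and $|S|=k$. Let $\chi_S(s)$ equal $1$ if $S$ is entered at time $s$, and $0$ otherwise. By (\ref{adjoint}),
\begin{equation}\label{flux}
-\dot p_{S^c}=\sum_{i\in S,\,j\notin S}(p_ir_{ij}-p_jr_{ji})\ \ge\ Ka_*\chi_S\min_{i\in S}p_i-k\lambda\,p_{S^c}.
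\end{equation}
Let $\rho_k=\min_{|S|=k}p_{S^c}$ be the mass outside the $k$ heaviest nodes, so that $\rho_0=1$. For $s'\le s$, (\ref{flux}) gives
\begin{equation}\label{decay}
p_{S^c}(s')\ge e^{-k\lambda(s-s')}p_{S^c}(s),\qquad \rho_k(s')\ge e^{-k\lambda(s-s')}\rho_k(s).
\end{equation}
Put
\[
\theta=\frac{a_*}{4Nb^2a^*},\qquad \mu_k=\theta^k\exp\Big(-\tbinom{k+1}{2}\lambda W\Big).
\]
The next two lemmas are proved in Appendices C and D.

\begin{lemma}\label{lem:spread}
Let $\mathrm C(W,b)$ hold on $[t-NW,t]$, let $p$ be an adjoint solution there, and let $1\le k\le N-1$. Let $I\subseteq[t-NW,t-(k-1)W]$ be a closed interval of length $W$.

(i) For each $S$ with $|S|=k$, there is $s\in I$ with $p_{S^c}(s)\ge\theta\mu_{k-1}$.

(ii) There is $s\in I$ with $\rho_k(s)\ge\theta\mu_{k-1}$.

(iii) $\rho_k\ge\mu_k$ on $[t-NW,t-kW]$.
\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $\mathrm C(W,b)$ hold on $[t-NW,t]$. Then any two rows of $\Phi(t,t-NW)$ have overlap at least $\theta^Ne^{-\gamma_N\lambda W}$. If the condition holds simultaneously, the overlap is at least $\theta^Ne^{-Nb}\exp\big(-\binom{\lfloor N/2\rfloor}{2}\lambda W\big)$.
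\end{lemma}

With $\Omega$ as in Lemma \ref{lem:max}, put
\[
M=\max_{y\in\Omega}\max_i|f_i(y)|,\qquad g=\min_{y\in\Omega}\max_i|f_i(y)|.
\]
If $\bigcap_iZ_i=\emptyset$, then $g>0$. In that case fix $\delta_0>0$ such that $|f_i(y)-f_i(y')|\le g/8$ for all $i$ whenever $y,y'\in\Omega$ and $|y-y'|\le\delta_0$. The following lemma is proved in Appendix E.

\begin{lemma}\label{lem:drift}
Let A1 and A2$'$ hold with $\bigcap_iZ_i=\emptyset$. Suppose that a solution satisfies $\HH(t)\le\epsilon\le\delta_0$ for all large $t$. Then

(i) $\epsilon\ge g^2/(2MN^2\lambda)$;

(ii) there are arbitrarily large $t$ with $\max_j|f_j(x_1(t))-f_1(x_1(t))|\ge g/8$.
\end{lemma}

\subsection{Queues}

All our counterexamples use one device. A \emph{queue} is an ordered list of nodes in which the neighbors of each member are exactly the members ahead of it, with weight $a^*$. The first member is the \emph{head}. The list changes only when the head leaves or a node joins at the back.

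\begin{lemma}\label{lem:queue}
Suppose that on $[s,s')$ node $l$ is directly behind node $l'$, with $\alpha(t)\ge1$ members ahead of $l$. Suppose that $|f_l(x_l)|$ and $|f_{l'}(x_{l'})|$ are at most $M'$ there. With $w=\int_s^{s'}\alpha(t)\,dt$,
\begin{equation}\label{jump}
|x_l(s')-x_{l'}(s')|\le e^{-\lambda w}|x_l(s)-x_{l'}(s)|+2M'/\lambda .
\end{equation}
\end{lemma}
{\it Proof.} Let $A$ be the set of members ahead of $l$. The coupling terms of $l$ and $l'$ are $\lambda\sum_{i\in A}(x_i-x_l)$ and $\lambda\sum_{i\in A}(x_i-x_{l'})$. So $d=x_l-x_{l'}$ satisfies $\dot d=-\lambda\alpha d+f_l(x_l)-f_{l'}(x_{l'})$. Integration gives (\ref{jump}). \hfill$\square$

\medskip
The \emph{head state} of a queue is the state of its current head. It follows the uncoupled dynamics of that node. When the head changes, it makes a jump bounded by (\ref{jump}).

The \emph{two-queue schedule} is the following sequence of phases, with the nodes labeled by the integers modulo $N$.
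\begin{itemize}
\item If $N=2n$, the queues in phase $k$ are $(k,\dots,k+n-1)$ and $(k+n,\dots,k+2n-1)$. Put $\nu=1$.
\item If $N=2n+1$, the queues in phase $2k$ are $(k,\dots,k+n)$ and $(k+n+1,\dots,k+2n)$. In phase $2k+1$ they are $(k+1,\dots,k+n)$ and $(k+n+1,\dots,k+2n+1)$. Put $\nu=2$.
\end{itemize}
In both cases a departing head joins the back of the other queue. The schedule has three properties.

\smallskip
\noindent{\bf(Q1)} Any $\nu+1$ consecutive phases have a strongly connected union. Indeed, the arc $(i-1,i)$ is present unless $i$ is a head, and no node is a head in $\nu+1$ consecutive phases.

\smallskip
\noindent{\bf(Q2)} If the phases last at least $h$, a node that joins a queue has $w\ge\nu\gamma_Nh$ when it becomes the head. For $N=2n$, the successive values of $\alpha$ are $n-1,\dots,1$, with sum $\binom n2=\gamma_N$. For $N=2n+1$, the value $n$ occurs once and each of $n-1,\dots,1$ occurs twice, with sum $n^2=2\gamma_N$.

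\smallskip
\noindent{\bf(Q3)} The schedule repeats after a \emph{cycle} of $\nu N$ phases. In a cycle, each node heads each queue for exactly $\nu$ phases.

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:gain}(i)}
Take $W$ and $b$ from Lemma \ref{lem:cross}, with $W=1/\lambda$ and $b=1$ if $B\le1$. By Lemma \ref{lem:overlap}, any two rows of $\Phi(t+NW,t)$ have overlap at least $\omega_0=c_1e^{-\gamma\lambda T}$, where $c_1>0$ depends only on $N$, $b$ and $a_*/a^*$. For large $t$, all states lie in $\Omega$. Variation of constants and Lemma \ref{lem:std}(i) then give
\[
\HH(t+NW)\le(1-\omega_0)\HH(t)+2MNW .
\]
Since $\HH$ is bounded, $\limsup\HH\le2MNW/\omega_0$. This proves both bounds. \hfill$\square$

\begin{remark}
The exponential factor is due to one-way arcs. Suppose that arcs always come in opposite pairs. While $\rho_{k-1}\ge\mu$ and $p_{S^c}<\theta\mu$, every term of the sum in (\ref{flux}) is nonnegative. The proof of Lemma \ref{lem:spread} therefore works with $\mu_k=\theta^k$, and the error is at most $C(T+K^{-1})$ for all gains. This agrees with the known good behavior of reciprocal interactions \cite{ht,mg}.
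\end{remark}

\subsubsection{Proof of Theorem \ref{thm:gain}(ii)}
By Lemma \ref{lem:drift}(i), every solution under every signal satisfies
\begin{equation}\label{weak}
\limsup_{t\to\infty}\HH(t)\ge\min\{\delta_0,\ g^2/(2MN^2\lambda)\}.
\end{equation}
If $\gamma\le\eta$, the constant complete graph therefore suffices. Assume $\gamma>\eta$, so that $B>1$. In Steps 1--3 we also assume $B>\nu$, so that $\gamma=\gamma_N$. The remaining case is odd $N$ with $1<B\le2$.

\medskip
\noindent{\it Step 1. Constants.} Fix $\zeta\in(0,1/4)$ with $(1-2\zeta)B\ge\nu$ and $2\zeta\gamma\le\eta$. Fix $\delta\in(0,\delta_0]$ such that, for all $i$,
\begin{equation}\label{modulus}
|f_i(y)-f_i(y')|\le\frac{\zeta g}{128N}\qquad\text{if } y,y'\in\Omega,\ |y-y'|\le2\delta .
\end{equation}
Put $T_0=\delta/(2N^2M)$ and $\Lambda=256NM/(\zeta g)$. If $\lambda T\le\Lambda$, the claim again follows from (\ref{weak}). So let $\lambda T>\Lambda$ and $T\le T_0$, and put
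\[
R=\big\lfloor\min\{e^{(\gamma-\eta)\lambda T},\ T_0/T\}\big\rfloor\ge1 .
\]

\noindent{\it Step 2. The signal.} For $j=2,\dots,N$, define block $j$ as follows. Label the two-queue schedule so that the heads in its first phase are nodes $1$ and $j$. Run $R$ cycles. The first phase of each cycle lasts $(1-2\zeta)T/\nu$, and every other phase lasts $(1-\zeta)T/\nu$. End the block with the complete graph for time $T$. The signal repeats blocks $2,\dots,N$ periodically.

Every phase lasts at least $T/B$. A window of length $T$ meets either a complete graph or $\nu+1$ consecutive phases of one block. By (Q1), the signal belongs to $\mathcal S(T,T/B)$. Each block lasts at most $2NRT\le2NT_0$.

\medskip
\noindent{\it Step 3. The heads drift apart.} Suppose that a solution has $\HH(t)\le\epsilon\le\delta$ for all large $t$. By Lemma \ref{lem:drift}(ii), choose a large time $t^*$ and a node $j$ such that $z=x_1(t^*)$ satisfies $|f_j(z)-f_1(z)|\ge g/8$. Some full block $j$ lies in $[t^*,t^*+2N^2T_0]$. On this interval, variation of constants gives
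\[
|x_i(t)-z|\le\epsilon+2N^2T_0M\le2\delta,\qquad i\in\mathrm V .
\]
Let $Y$ be the difference of the two head states during the $R$ cycles of this block. Then $|Y|\le\epsilon$ throughout. We estimate its continuous change and its jumps separately.

First replace each $f_i(x_i)$ by $f_i(z)$. By (Q3), the integral of $\dot Y$ over a cycle would then vanish if all phases had equal length. Because the first phase is shorter, the integral is $\pm(\zeta T/\nu)(f_j(z)-f_1(z))$. This vector is the same in every cycle and has norm at least $\zeta gT/16$. By (\ref{modulus}), the replacement causes an error of at most $\zeta gT/64$ per cycle.

There are at most $2NR$ changes of head. At most $N$ of them involve a node that has been waiting since the block began. For all others, (Q2) gives $w\ge(1-2\zeta)\gamma T\ge(\gamma-\eta)T$. By (\ref{jump}), the jumps have total size at most
\[
N\epsilon+2NR\big(e^{-(\gamma-\eta)\lambda T}\epsilon+2M/\lambda\big)\le3N\epsilon+\zeta gRT/64 .
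\]
Combining these estimates gives $2\epsilon\ge\zeta gRT/32-3N\epsilon$. Hence every solution satisfies
\[
\limsup_{t\to\infty}\HH(t)\ge\min\Big\{\delta,\ \frac{\zeta gRT}{32(3N+2)}\Big\}.
\]
The claim follows, since $RT\ge\frac12\min\{Te^{(\gamma-\eta)\lambda T},T_0\}$ and $T>\Lambda/(a^*K)$.

\medskip
\noindent{\it Step 4. The case $N=2n+1$, $1<B\le2$.} Here $\gamma=\binom n2=\gamma_{2n}>0$, so $n\ge2$. In block $j$, run the even schedule, with $\nu=1$, on $2n$ nodes that include $1$ and $j$. Give the remaining node $v$ all members of the first queue as neighbors. Make $v$ an additional neighbor of the last member $l$ of that queue. Property (Q1) still holds, and the heads still have no neighbors.

Only the gap between $l$ and its predecessor $l'$ obeys a new equation. With $d=x_l-x_{l'}$ and $\tilde d=x_v-x_{l'}$,
\begin{align*}
\dot d&=-\lambda(n-1)d+\lambda(\tilde d-d)+f_l(x_l)-f_{l'}(x_{l'}),\\
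\dot{\tilde d}&=-\lambda(n-1)\tilde d+\lambda(d-\tilde d)+f_v(x_v)-f_{l'}(x_{l'}).
\end{align*}
Thus $D=\max\{|d|,|\tilde d|\}$ satisfies $\dot D\le-\lambda(n-1)D+2M$ almost everywhere, and $D\le\epsilon$ at the start of the phase. Each jump is therefore still at most $e^{-\lambda w}\epsilon+2M/\lambda$, and Steps 1--3 apply unchanged. \hfill$\square$

\begin{remark}
Suppose $\gamma>\eta$. For fixed $T\le T_0$ and all large $K$, we have $R=\lfloor T_0/T\rfloor$. So a single periodic signal defeats all sufficiently large gains.
\end{remark}

\section{Growing Windows -- The Critical Connectivity for Exact Synchronization}

We now fix $K,\tau,\kappa>0$ and ask how far uniform connectivity can be relaxed in Theorems 3 and 4 of \cite{spj}. Recall $\beta_N$ and $\gamma_N$ from (\ref{constants}).

\begin{theorem}\label{thm:log}
(i) Let $\kappa a^*K\beta_N\le1$, and let A1 hold with $\bigcap_iZ_i\ne\emptyset$. For every signal in $\mathcal S_{\log}(\kappa,\tau)$ and every initial state, all $x_i(t)$ converge to one point of $\bigcap_iZ_i$.

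(ii) Let $\kappa a^*K\beta_N>1$. There are a signal in $\mathcal S_{\log}(\kappa,\tau)$, scalar self-dynamics and an initial state for which $\HH(t)\not\to0$. The self-dynamics are globally Lipschitz and satisfy A1 and A2$'$, and $\bigcap_iZ_i$ has an interior point.
\end{theorem}

\begin{theorem}\label{thm:lin}
Let $f_i\equiv0$ for all $i$. Then $\HH(t)\to0$ for every signal in $\mathcal S_{\log}(\kappa,\tau)$ and every initial state if and only if $\kappa a^*K\gamma_N\le1$.
\end{theorem}

The ratio $\beta_N/\gamma_N$ is at least $2$ and tends to $4$. The gap arises because consensus only needs two rows of $\Phi$ to meet, so each must spread over about half of the nodes. With self-dynamics, a row must reach every node.

\subsection{Time Blocks}
Let a signal in $\mathcal S_{\log}(\kappa,\tau)$ be given. Put $W(t)=\kappa\log t+2\tau$ and $b=\max\{\lambda\tau,1/(\lambda\tau)\}$. Starting from a large $t_0$, define an increasing sequence by
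\[
t_k-NW(t_k)=t_{k-1},\qquad W_k=W(t_k),\qquad I_k=[t_{k-1},t_k].
\]
Then $\mathrm C(W_k,b)$ holds on $I_k$. To see this, take a subinterval of length $W_k$ and remove length $\tau$ from each end. The rest contains an instant at which a given set $S$ is entered. By the dwell time, $S$ is entered almost everywhere on a closed interval of length $\tau$ containing that instant.

Since $t_k-t_0\le kNW(t_k)$, we have $t_k=O(k\log k)$. Hence
\begin{equation}\label{diverge}
\sum_k1/t_k=\infty .
\end{equation}

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:log}(i)}
Let $\pi$ be as in Lemma \ref{lem:std}(ii). Weighting a convex function by $\pi$ is a standard device \cite{tn}. We also apply it to nonconvex cutoffs around a limit point. Separating the nodes for which that point is an equilibrium from the others follows the convergence proof for paracontractions in \cite{ekn}.

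For $\phi\in C^2(\R^m)$, put
\[
\mathcal D_i\phi=\langle\nabla\phi(x_i),f_i(x_i)\rangle-\sum_jr_{ij}\Big(\phi(x_j)-\phi(x_i)-\langle\nabla\phi(x_i),x_j-x_i\rangle\Big).
\]
By (\ref{adjoint}) and (\ref{sys}), every adjoint solution $p$ satisfies
\begin{equation}\label{identity}
\frac{d}{dt}\sum_ip_i\phi(x_i)=\sum_ip_i\,\mathcal D_i\phi .
\end{equation}
Take $p=\pi$ and $\phi=\frac12|\cdot-z|^2$ with $z\in\bigcap_iZ_i$. By (\ref{convex}),
\begin{equation}\label{dissipation}
\int_0^\infty\sum_i\pi_i\Big(F_i(x_i)+\sum_jr_{ij}|x_j-x_i|^2\Big)dt<\infty .
\end{equation}

\noindent{\it Step 1. A candidate limit.} The solution is bounded by Lemma \ref{lem:max}(ii). So there are a node $i_0$ and a sequence of times tending to infinity along which $\pi_{i_0}\ge1/N$ and $x_{i_0}$ converges to some $y$. Choose $\delta_1,c_0>0$ such that $F_i(x)\ge c_0$ whenever $y\notin Z_i$ and $|x-y|\le\delta_1$.

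Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,1/2]$ and $\psi=1$ on $[1,\infty)$. For $0<\delta\le\delta_1$, put $\phi_\delta(x)=\psi(|x-y|/\delta)$. Its gradient is a nonnegative multiple of $x-y$ and vanishes for $|x-y|\ge\delta$. If $y\in Z_i$, then $\langle\nabla\phi_\delta,f_i\rangle\le0$ by (\ref{convex}). If $y\notin Z_i$, this inner product is at most a constant times $F_i$. Since $\phi_\delta$ has a bounded Hessian,
\[
\mathcal D_i\phi_\delta\le C_\delta\Big(F_i(x_i)+\sum_jr_{ij}|x_j-x_i|^2\Big).
\]
By (\ref{dissipation}), the positive parts of the functions $\pi_i\mathcal D_i\phi_\delta$ are integrable. By (\ref{identity}) and $0\le\phi_\delta\le1$, so are the negative parts. Thus
\begin{equation}\label{bv}
\int_0^\infty\sum_i\pi_i|\mathcal D_i\phi_\delta|\,dt<\infty .
\end{equation}
In particular, $\sum_i\pi_i\phi_\delta(x_i)$ converges. By the choice of $y$, its limit is at most $1-1/N$.

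Fix $\delta\in(0,\delta_1]$ and apply this last fact to $\phi_{\delta/2}$. For every large $t$, some node $i(t)$ has $\pi_{i(t)}(t)\ge1/(2N^2)$ and $|x_{i(t)}(t)-y|<\delta/2$. In particular, $\phi_\delta(x_{i(t)}(t))=0$.

\medskip
\noindent{\it Step 2. Blocks with little dissipation.} Put
\[
\epsilon_k=2N^2\int_{I_k}\sum_i\pi_i\big(|\mathcal D_i\phi_\delta|+F_i(x_i)\big)dt .
\]
These numbers are summable by (\ref{dissipation}) and (\ref{bv}). By (\ref{diverge}), $t_k\epsilon_k\to0$ along a subsequence. From now on, $k$ is a large index in this subsequence.

Let $p(s)$ be row $i(t_k)$ of $\Phi(t_k,s)$. Since $\pi(s)=\pi(t_k)\Phi(t_k,s)$, we have $p\le2N^2\pi$ entrywise. Integrating (\ref{identity}) back from $t_k$ gives the first of the bounds
\begin{equation}\label{small}
\sum_ip_i(s)\phi_\delta(x_i(s))\le\epsilon_k\quad(s\in I_k),\qquad \int_{I_k}\sum_ip_iF_i(x_i)\,ds\le\epsilon_k .
\end{equation}
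The second is immediate. On the other hand, $\kappa\lambda\beta_N\le1$ implies that on $I_k$,
\[
\mu_{N-2}=\theta^{N-2}e^{-\beta_N\lambda W_k}\ge c_1/t_k,
\]
with $c_1>0$ independent of $k$.

\medskip
\noindent{\it Step 3. The point $y$ is a common equilibrium.} Let $I'=[t_k-(N-1)W_k,\ t_k-(N-2)W_k]$, and fix a node $j$. Lemma \ref{lem:spread}(i) with $S=\mathrm V\setminus\{j\}$ gives $s_j\in I'$ with $p_j(s_j)\ge\theta\mu_{N-2}$. By (\ref{decay}),
\[
p_j\ge c_2/t_k\quad\text{on }[s_j-\tau,s_j]\subset I_k,\qquad c_2=\theta c_1e^{-N\lambda\tau}.
\]
Since $\epsilon_k<c_2/t_k$, the first bound in (\ref{small}) gives $|x_j-y|<\delta$ on this interval. If $y\notin Z_j$, the second bound gives $t_k\epsilon_k\ge c_0c_2\tau$, which is false for large $k$. Hence $y\in\bigcap_jZ_j$.

\medskip
\noindent{\it Step 4. All nodes are near $y$ at one time.} Consider the relatively open sets
\[
U_j=\{s\in I':|x_j(s)-y|>\delta\}.
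\]
By Lemma \ref{lem:spread}(iii), any two nodes together carry mass at least $\mu_{N-2}>\epsilon_k$ at every time in $I'$. By (\ref{small}), the $U_j$ are pairwise disjoint. None equals $I'$, because $s_j\notin U_j$. As $I'$ is connected, they do not cover it.

So at some time all nodes are within $\delta$ of $y$. By Lemma \ref{lem:max}(ii), they remain so. Since $\delta$ can be arbitrarily small, $x_i(t)\to y$ for all $i$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:log}(ii)}
Let $F_i=\frac12\mathrm{dist}(\cdot,[-1,1])^2$ for $i<N$, and let $F_N=\frac12\mathrm{dist}(\cdot,[-1,0])^2$. Start all nodes at $1$. By Lemma \ref{lem:max}(i) with $\phi=\mathrm{dist}(\cdot,[0,1])^2$, the states remain in $[0,1]$. There $f_i=0$ for $i<N$ and $f_N(x)=-x$.

Choose $\kappa'<\kappa$ with $\kappa'\lambda\beta_N>1$. Let phase $k\ge0$ last $h_k=\kappa'\log(k+k_0)$, where $k_0$ is large enough that $h_0\ge\max\{2\tau,1\}$. Nodes $1,\dots,N-1$ form a single queue. At the start of each phase $k\ge1$, the head moves to the back and has node $N$ as an additional neighbor for time $\tau$. The only neighbor of node $N$ is always node $1$. All weights are $a^*$.

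This signal has dwell time $\tau$. Any window whose interior contains the start of a phase $k\ge1$ has a strongly connected union. A time $t$ in phase $k$ satisfies $t\ge k$, so $\kappa\log t>h_k$ for large $t$. Hence the signal is in $\mathcal S_{\log}(\kappa,\tau)$.

The head state is constant between jumps. The initial members of the queue have zero gaps, so they cause no jump when they first become the head. For the node that moves to the back in phase $k$, apply Lemma \ref{lem:queue} with $M'=0$ from the moment it loses its additional neighbor. Then $w\ge\beta_Nh_k-(N-2)\tau$. The jumps therefore total at most
\[
e^{(N-2)\lambda\tau}\sum_{k\ge1}(k+k_0)^{-\kappa'\lambda\beta_N},
\]
which is less than $1/2$ for large $k_0$. So the head state always exceeds $1/2$. If $\HH(t)\to0$, then eventually $\dot x_N\le-x_N+\lambda\HH\le-1/4$. This contradicts $x_N\ge0$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:lin}}
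Suppose $\kappa\lambda\gamma_N\le1$. Lemmas \ref{lem:std} and \ref{lem:overlap} give $\HH(t_k)\le(1-c/t_k)\HH(t_{k-1})$ for some $c>0$. Since $\HH$ is nonincreasing, (\ref{diverge}) implies $\HH(t)\to0$.

Otherwise, choose $\kappa'<\kappa$ with $\kappa'\lambda\gamma_N>1$. Run the two-queue schedule with phase lengths $h_k=(\kappa'/\nu)\log(k+k_0)$, where $h_0\ge\max\{\tau,1\}$. For large $t$, the window $[t,t+\kappa\log t)$ meets $\nu+1$ consecutive phases. By (Q1), the signal is in $\mathcal S_{\log}(\kappa,\tau)$.

Start one queue at $0$ and the other at a unit vector. Then $\HH\le1$ at all times, and the initial gaps within each queue vanish. By (Q2) and Lemma \ref{lem:queue}, the jumps of the two head states total at most $2\sum_{k\ge1}(k+k_0)^{-\kappa'\lambda\gamma_N}$. For large $k_0$ this is less than $1/2$, so $\HH(t)\ge1/2$ for all $t$. \hfill$\square$

\section{Conclusions}
We have located two limits of synchronization with convexity over switching digraphs. For nodes with bounded equilibrium sets and no common equilibrium, the worst-case error at small $T$ and fixed $T/\tau$ is governed by the exponent $\gamma(N,T/\tau)$. Whenever this exponent is positive, there is an upper critical gain of order $T^{-1}\log(1/T)$. For nodes with a common equilibrium, the admissible logarithmic growth of the windows is governed by $\beta_N$, and it is strictly smaller than for linear consensus. We have not determined the behavior at the critical value in Corollary \ref{cor}, nor the critical gain when the equilibrium sets are unbounded.

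\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:max}}
Local solutions exist by Carath\'eodory's theorem. The function $\max_j\phi(x_j)$ is locally absolutely continuous. At almost every time, its derivative equals that of $\phi(x_i)$ for each maximizing $i$. For such $i$, (\ref{convex}) gives $\langle\nabla\phi(x_i),x_j-x_i\rangle\le\phi(x_j)-\phi(x_i)\le0$. This proves (i).

With $\phi=\frac12|\cdot-z|^2$ we obtain
\[
\frac{d}{dt}\max_j\tfrac12|x_j-z|^2\le F_i(z)-F_i(x_i).
\]
The right side is at most $\max_iF_i(z)$, so solutions exist for all time. For $z\in\bigcap_iZ_i$ it is nonpositive, which proves (ii). For (iii), take $z=0$. Let $\Omega$ be a closed ball centered at $0$ outside of which $F_i\ge F_i(0)+1$ for all $i$. The right side is at most $-1$ whenever some state is outside $\Omega$. \hfill$\square$

\section{Proof of Lemma \ref{lem:cross}}
If $B\le1$, each interval of constancy contains a full window. So every graph is strongly connected, and $\mathrm C(1/\lambda,1)$ holds.

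For general $B$ and $0<h\le\tau$, consider a closed interval of length $T+2h$. Its middle part of length $T$ contains an instant at which a given set $S$ is entered. By the dwell time, the whole interval contains a closed subinterval of length $h$ on which $S$ is entered almost everywhere.

If $\lambda\tau\ge1$, take $h=1/\lambda$ and let $J$ be this subinterval. If $\lambda\tau<1$, take $h=\tau$ and let $J$ consist of $\lceil1/(\lambda\tau)\rceil$ consecutive intervals of length $(B+2)\tau$. Then $J$ has length at most $b/\lambda$, and every $S$ is entered during $J$ for a total time of at least $1/\lambda$. This choice is simultaneous.

It remains to find a simultaneous choice when $1<B\le2$ and $\lambda\tau\ge1$. Consider the middle part of length $T$. If its interior contains no switching time, the graph there is strongly connected, and any subinterval of length $1/\lambda$ will do. Otherwise, let $s$ be such a switching time. Only two graphs occur in $[s-\tau,s+\tau)$, and their union is strongly connected because $T\le2\tau$. So $J=[s-1/\lambda,s+1/\lambda]$ works for every $S$. \hfill$\square$

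\section{Proof of Lemma \ref{lem:spread}}
We use induction on $k$. Write $\mu=\mu_{k-1}$. Then $\rho_{k-1}\ge\mu$ on $I$, trivially for $k=1$ and by (iii) for $k-1$ otherwise.

(i) Suppose that $p_{S^c}<\theta\mu$ throughout $I$. For $i\in S$ we have $p_i+p_{S^c}\ge\rho_{k-1}\ge\mu$, so $p_i\ge\mu/2$. Integrating (\ref{flux}) over the interval $J\subseteq I$ given by $\mathrm C(W,b)$ yields
\[
\theta\mu>\frac{Ka_*\mu}{2b\lambda}-kb\,\theta\mu .
\]
Since $1+kb\le Nb$, this gives $\theta>a_*/(2Nb^2a^*)$, contrary to the definition of $\theta$.

(ii) Suppose that $\rho_k<\theta\mu$ throughout $I$. Then the relatively open sets $\{s\in I:p_{S^c}(s)<\theta\mu\}$ with $|S|=k$ cover $I$. They are pairwise disjoint, because distinct $S,\tilde S$ of size $k$ satisfy
\[
p_{S^c}+p_{\tilde S^c}\ge p_{(S\cap\tilde S)^c}\ge\rho_{k-1}\ge2\theta\mu .
\]
As $I$ is connected, one of these sets is all of $I$. This contradicts (i).

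(iii) Apply (ii) to $I=[s,s+W]$, and then use (\ref{decay}). This gives $\rho_k(s)\ge e^{-k\lambda W}\theta\mu_{k-1}=\mu_k$. \hfill$\square$

\section{Proof of Lemma \ref{lem:overlap}}
Let $p,q$ be two rows of $\Phi(t,\cdot)$, with corresponding quantities $\rho^p_k,\rho^q_k$. By Lemma \ref{lem:std}(i), it suffices to bound their overlap at one time in $[t-NW,t]$.

At any time, let $S=\{i:p_i\ge q_i\}$, so that $\omega(p,q)=p_{S^c}+q_S$. If $k+l=N-1$, then $|S|\le k$ or $|S^c|\le l$. Hence
\begin{equation}\label{meet}
\omega(p,q)\ge\min\{\rho^p_k,\rho^q_l\}.
\end{equation}

Let $N=2n$. Lemma \ref{lem:spread}(ii) gives $s\in[t-nW,t-(n-1)W]$ with $\rho^p_n(s)\ge\theta\mu_{n-1}$. Lemma \ref{lem:spread}(iii) gives $\rho^q_{n-1}(s)\ge\mu_{n-1}$. By (\ref{meet}), the overlap is at least $\theta\mu_{n-1}=\theta^ne^{-\binom n2\lambda W}$. This proves both claims for even $N$.

Let $N=2n+1$. By Lemma \ref{lem:spread}(ii), choose $s\in[t-(n+1)W,t-nW]$ with $\rho^p_n(s)\ge\theta\mu_{n-1}$. The interval $[s-W/2,s+W/2]$ lies in $[t-NW,t-(n-1)W]$, so it contains $s'$ with $\rho^q_n(s')\ge\theta\mu_{n-1}$. By (\ref{decay}) and (\ref{meet}), the overlap at time $\min\{s,s'\}$ is at least
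\[
\theta\mu_{n-1}e^{-n\lambda|s-s'|}\ge\theta^n\exp\Big(-\Big[\tbinom n2+\tfrac n2\Big]\lambda W\Big)=\theta^ne^{-\gamma_N\lambda W}.
\]
If $\mathrm C(W,b)$ holds simultaneously, the proofs of Lemma \ref{lem:spread}(i) and (ii) work with the common interval $J$ in place of $I$. We can then take both $s$ and $s'$ in $J$. This gives $\lambda|s-s'|\le b$, and the second claim follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:drift}}
Consider times so large that all states lie in $\Omega$ and $\HH\le\epsilon$.

(i) Some $i$ has $|f_i(x_1)|\ge g$, and hence $|f_i(x_i)|\ge7g/8$. The coupling term of each node has norm at most $N\lambda\epsilon$. Therefore
\[
\frac{d}{dt}\sum_iF_i(x_i)\le-g^2/2+MN^2\lambda\epsilon .
\]
Since $F_i\ge0$, the right side cannot be negative.

(ii) Suppose that $|f_j(x_1)-f_1(x_1)|<g/8$ for all $j$ and all large $t$. Then $|f_1(x_1)|\ge7g/8$. For every $i$, the choice of $\delta_0$ gives $|f_1(x_i)|\ge3g/4$ and $|f_i(x_i)-f_1(x_i)|\le3g/8$. Hence
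\[
\langle\nabla F_1(x_i),f_i(x_i)\rangle\le-|f_1(x_i)|\big(|f_1(x_i)|-3g/8\big)\le-g^2/4 .
\]
By Lemma \ref{lem:max}(i), $\max_iF_1(x_i)\to-\infty$. This is impossible. \hfill$\square$

\end{document}
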